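\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\algtext*{EndFor}\algtext*{EndIf}\algtext*{EndProcedure}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zn}{\mathbb{Z}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bl}{\underline{\mathcal B}}
\newcommand{\Bh}{\widehat{\mathcal B}}
\newcommand{\vl}{\underline v}
\newcommand{\vu}{\overline v}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Post}{\mathrm{Post}}
\DeclareMathOperator{\dist}{dist}
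\DeclareMathOperator{\clip}{clip}

\begin{document}

\title[Multi-Layer Certified Control under Unknown Disturbances]{Certified Temporal Logic Control Under Unknown Disturbances: A Multi-Layer Algorithm and Nearly Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the computation needed to synthesize a certified temporal logic strategy for a stochastic system whose disturbance is known only through samples. The safe set is a box in $\R^n$ with $n\ge2$, the input set is finite, the dynamics are Lipschitz in the state, and the regions of interest have regular boundaries. We give an algorithm in which every sample selects its own discretization from a hierarchy of grids. Its bounds are sound for every disturbance distribution. If transitions do not concentrate near region boundaries and the optimal value functions are uniformly Lipschitz, it certifies $\eps$-optimality over $H$ steps, at all initial states, in expected time $\tilde O(H(H/\eps)^n)$. This is polylogarithmic work per cell and iteration. If instead the dynamics do not collapse volume, then for a fixed horizon and an arbitrary disturbance distribution it achieves average error $\eps$ in expected time $\tilde O(\eps^{-n})$. When the dynamics are accessed through evaluations, the exponent $n$ is optimal in both settings, and the dependence on $H$ in the first is optimal for time-varying systems. Choosing the evaluations in advance forces the exponent to be at least $n+1$, and building an abstraction with Wasserstein ambiguity $\eps$ forces it to be at least $2n$.
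\end{abstract}

\maketitle

\section{Introduction}

Finite abstractions provide controllers for stochastic systems together with bounds on the probability of satisfying a temporal specification. Gracia et al.~\cite{source} showed how to obtain such bounds for nonlinear systems when nothing but samples is known about the disturbance. Their construction computes a reachable set for every cell, input and sample. A grid of side $h$ in $\R^n$ has $h^{-n}$ cells, and a statistical error of order $h$ takes about $h^{-2}$ samples, so the work is of order $h^{-(n+2)}$. Clustering $d$-dimensional samples at resolution $h$ changes this to $h^{-(n+d)}$. Either way, refining the grid increases both the number of cells and the work spent on each one. This paper asks whether the second increase is necessary.

We show that, up to logarithms and under the conditions listed below, it is not. The two-layer discretization of \cite{source} uses clusters of cells as \emph{destinations}, in order to tighten transition bounds. We use logarithmically many layers of clusters as \emph{sources}, in order to share computation. Each sample starts at the coarsest layer. It descends only where the current value function varies enough over its reachable set, compared with a random threshold. A typical sample never reaches a given cell, yet every cell receives an unbiased estimate from every sample. A discrete Poincar\'e inequality shows that a single quantity, the local variation of the value function, controls both the work and the variance. No continuity of the value function is needed for this step, which matters because temporal logic values jump across region boundaries.

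Assume that $n\ge 2$, that the inputs are finitely many, that the dynamics are Lipschitz in the state, and that the regions have regular boundaries. Our contributions are the following.
\begin{enumerate}[(i)]
\item We give a synthesis algorithm whose lower and upper bounds hold at all initial states, with prescribed confidence, for every disturbance distribution (Theorem~\ref{thm:sound}).
\item If transitions do not concentrate near region boundaries and the optimal value functions have a bounded Lipschitz constant, the bounds are uniformly $\eps$-close after $\tilde O(H(H/\eps)^n)$ expected operations, where $H$ is the horizon (Theorem~\ref{thm:uniform}). Under a geometric tail condition, the guarantee for the lower bound extends to unbounded horizons (Corollary~\ref{cor:unbounded}).
\item If instead the dynamics do not collapse volume, then for fixed $H$ the bounds are $\eps$-close on average after $\tilde O(\eps^{-n})$ expected operations. The disturbance may be singular or atomic, and of any dimension (Theorem~\ref{thm:average}).
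\item For procedures that access the dynamics through evaluations, the exponent $n$ is optimal in (ii) and (iii). Up to logarithms, (ii) is optimal for time-varying systems and within a factor $H$ of optimal for time-invariant ones. Nonadaptive procedures need exponent at least $n+1$, and abstractions with Wasserstein ambiguity $\eps$ need exponent at least $2n$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{Related Work}
Interval and uncertain Markov decision processes (UMDPs) have been built from disturbance samples for linear \cite{badings} and nonlinear \cite{gracia24,source} systems. Gracia and Lahijanian showed that set-valued abstractions are at least as tight as those based on intervals or clusters \cite{smdp}, and that they are asymptotically optimal when the kernel has a bounded density \cite{optimality}. Their construction needs a reachable set for each pair of a state cell and a disturbance cell. Factored abstractions reduce storage to order $h^{-(n+1)}$ when the successor coordinates are conditionally independent \cite{mathiesen,nazeri}. We approximate the set-valued update directly, without an independence assumption and without storing transitions.

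For discounted problems with a Lipschitz transition density, Chow and Tsitsiklis \cite{chow} showed that the state contributes $2n$ to the exponent of the deterministic complexity. When the kernel is continuous in total variation, randomization gives exponents independent of $n$ for the value at an individual state \cite{rust,belomestny}. Those methods do not tabulate a certificate over the state space.

Our estimator builds on known Monte Carlo ideas. Using fewer samples on finer grids is the multilevel method for parametric integration of Heinrich and Sindambiwe \cite{heinrich98,hs99}, which attains the exponent $\max\{n,2\}$ for integrands with a bounded derivative in the parameter. That method is nonadaptive, so by Theorem~\ref{thm:lower} it cannot attain this exponent for our problem. Unbiased random truncation of a telescoping sum is taken from \cite{rhee}. Sample-dependent refinement near a discontinuity is used in \cite{elfverson,hajiali} to estimate a single probability, and gaps between adaptive and nonadaptive parametric integration are proved in \cite{heinrich23}. The new ingredients here are the refinement rule based on variation, its analysis for arbitrary value functions, and the resulting complexity bounds for certified synthesis.

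\section{Problem Formulation}

Consider the system
\begin{equation}\label{eq:sys}
\x_{k+1}=f(\x_k,u_k,\w_k),
\end{equation}
where $\x_k\in\R^n$ with $n\ge2$, the input $u_k$ belongs to a finite set $U$, and $f$ is Borel. The disturbances $\w_k$ are i.i.d.\ with an unknown distribution $P_W$ on a Borel set $W\subseteq\R^d$. The safe set is a box, rescaled to $X=[0,1)^n$. We write $T(\cdot\mid x,u)$ for the law of $f(x,u,\w)$. Distances are taken in the maximum norm $\|\cdot\|$.

\begin{assumption}\label{ass:lip}
A constant $\lambda>0$ is known such that $\|f(x,u,w)-f(x',u,w)\|\le\lambda\|x-x'\|$ for all $x,x'\in X$, $u\in U$ and $w\in W$. We set $L_f=\lceil\lambda\rceil$.
\end{assumption}

\begin{assumption}\label{ass:samples}
We have access to $N$ independent samples from $P_W$.
\end{assumption}

Finitely many Borel regions of interest in $X$ determine a labeling function $L$, whose value at $x$ depends only on which regions contain $x$. Let $\partial$ be the union of the boundaries of these regions and of $X$. A grid cell is a \emph{boundary cell} if its closure meets $\partial$.

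\begin{assumption}\label{ass:boundary}
There is a constant $\kappa_0$ such that, in every uniform grid, each cube of $m^n$ cells contains at most $\kappa_0m^{n-1}$ boundary cells.
\end{assumption}

This holds, for example, for finite unions of polytopes and ellipsoids. Assumptions~\ref{ass:lip}--\ref{ass:boundary} are in force throughout.

Let $\varphi$ be a formula of linear temporal logic over finite traces \cite{ltlf}. A trajectory satisfies $\varphi$ within $H$ steps if, for some $k\le H$, the states $x_0,\dots,x_k$ lie in $X$ and their trace satisfies $\varphi$. We denote the probability of this event under a strategy $\sigma$ by $p^\sigma_H(x_0)$, and its supremum over strategies by $p_H^*(x_0)$.

\begin{problem}\label{prob}
Given $\varphi$, a horizon $H\ge1$ and $\alpha,\eps\in(0,1)$, compute a strategy $\sigma$ and functions $\underline p,\overline p:X\to[0,1]$ such that, with confidence $1-\alpha$,
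\begin{equation}\label{eq:sound}
\underline p(x)\le p_H^\sigma(x)\le p_H^*(x)\le\overline p(x)\qquad\text{for all }x\in X,
\end{equation}
and the error is at most $\eps$. The error is either $e_{\max}=\sup_X(\overline p-\underline p)$ or $e_{\rm avg}=\int_X(\overline p-\underline p)\,dx$.
\end{problem}

The uniform error is the criterion of \cite{optimality}, and the average error is the benchmark metric of \cite{source}. Soundness is required at every state in both cases.

We charge unit cost for an operation on real numbers, an evaluation of $f$, a uniform random draw, and listing the labels that occur in a cell. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $n$ and on the constants in the assumptions being used, unless stated otherwise. The notation $\tilde O,\tilde\Omega$ also hides logarithmic factors.

\paragraph{Overview of the approach}
We run robust dynamic programming on a grid. Each iteration uses a fresh batch of samples to bound the Bellman update at all cells simultaneously. Section~\ref{sec:update} constructs this update, Section~\ref{sec:synthesis} iterates it, and Section~\ref{sec:lower} proves the lower bounds.

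\section{Preliminaries on Robust Dynamic Programming}

Let $\varphi$ be given by a deterministic finite automaton with states $Z$, transition function $\delta$, initial state $z_0$ and accepting set $Z_F$ \cite{ltlf}. Define $V_k:X\times Z\to[0,1]$ as follows. If $z\in Z_F$, then $V_k(\cdot,z)=1$. Otherwise $V_0(\cdot,z)=0$ and
\begin{equation}\label{eq:dp}
V_{k+1}(x,z)=\max_{u\in U}\E\big[V_k^z(f(x,u,\w))\big].
\end{equation}
Here, for every $z\in Z$, we put $V_k^z(y)=V_k(y,\delta(z,L(y)))$ for $y\in X$ and $V^z_k(y)=0$ for $y\notin X$. By finite-horizon dynamic programming \cite{bertsekas}, $p_H^*=V_H^{z_0}$ on $X$.

Fix an integer $K\ge1$ and let $h=2^{-K}$. We identify $s\in\Zn$ with the cell $h(s+[0,1)^n)$ and write $J(x)$ for the cell containing $x$. Note that
\begin{equation}\label{eq:J}
\|J(x)-J(x')\|\le\lceil\|x-x'\|/h\rceil .
\end{equation}
The cells in $X$ form a set $S$ of size $h^{-n}$. For $0\le j\le K$, the \emph{layer} $Q_j$ is the partition of $X$ into cubes of side $2^jh$, which we call \emph{clusters}. Thus $Q_0=S$, $Q_K=\{X\}$, and each cluster in $Q_j$ with $j\ge1$ has $2^n$ children in $Q_{j-1}$. We write $c_q$ for the center of $q$, and $q_j(s)$ for the cluster of $Q_j$ that contains $s$.

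Fix an input $u$. For $q\in Q_j$ and $w\in W$, one evaluation of $f$ determines the cube of cells
\[
B(q,w)=\{y\in\Zn:\ \|y-J(f(c_q,u,w))\|\le L_f2^j\}.
\]

\begin{lemma}\label{lem:nested}
If $x\in q$, then $J(f(x,u,w))\in B(q,w)$. If $q'$ is a child of $q$, then $B(q',w)\subseteq B(q,w)$.
\end{lemma}
\begin{proof}
Let $q\in Q_j$. The first claim follows from \eqref{eq:J} and $\lceil L_f2^{j-1}\rceil\le L_f2^j$. For the second, $\|c_{q'}-c_q\|=2^{j-2}h$, so the centers of the two cubes are at most $\lceil L_f2^{j-2}\rceil\le L_f2^{j-1}$ apart. The last number is the difference of their radii.
\end{proof}

For $s\in S$, let $\Post(s,u,w)=B(s,w)$. For $v:\Zn\to[0,1]$, define
\[
\Bl_u[v](s)=\E\Big[\min_{y\in\Post(s,u,\w)}v(y)\Big].
\]
This is the robust update of the set-valued abstraction of \cite{smdp}, with $P_W$ known and no clustering of disturbances. By Lemma~\ref{lem:nested},
\begin{equation}\label{eq:ideal}
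\Bl_u[v](J(x))\le\E\big[v(J(f(x,u,\w)))\big]\qquad\text{for all }x\in X.
\end{equation}
All our proofs remain valid for a tighter enclosure $\Post(s,u,w)\subseteq B(s,w)$ of the reachable cells, provided that it is measurable in $w$ and computable in constant time.

\section{Data-Driven Multi-Layer Update}\label{sec:update}

In this section we fix $u\in U$ and a function $v:\Zn\to[0,1]$ that is constant outside $S$. We compute a lower confidence bound on $\Bl_u[v](s)$ for every $s\in S$.

\subsection{Variation over Reachable Sets}

Two cells are \emph{adjacent} if they share a face. For $B\subseteq\Zn$, let $\TV(v;B)$ be the sum of $|v(y)-v(y')|$ over unordered adjacent pairs in $B$. If $B$ is a cube, then $\max_Bv-\min_Bv\le\TV(v;B)$. Define
\[
\nu(q,w)=\TV(v;B(q,w)),\qquad
\mu(q,w)=\begin{cases}\text{the mean of $v$ over }B(q,w),&q\notin Q_0,\\ \text{the minimum of $v$ over }\Post(q,u,w),&q\in Q_0.\end{cases}
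\]
We use means on the coarse layers because a mean is insensitive to an isolated bad cell, whereas a minimum is not. The next lemma quantifies this.

\begin{lemma}\label{lem:poincare}
Let $q\in Q_j$ with $j\ge1$, and let $q'$ be a child of $q$. Then
\[
|\mu(q',w)-\mu(q,w)|\le a_j\,\nu(q,w),\qquad a_j:=2^{-(j-1)(n-1)}.
\]
\end{lemma}
\begin{proof}
Write $B=B(q,w)$. If $j=1$, both numbers lie between $\min_Bv$ and $\max_Bv$, and $a_1=1$.

Let $j\ge2$. The cube $B$ has side $m=L_f2^{j+1}+1$. Take $y,y'$ independent and uniform in $B$. Let $y^{i}$ have the first $i$ coordinates of $y'$ and the remaining coordinates of $y$. The cells $y^{i-1}$ and $y^i$ lie on a common line parallel to axis $i$, and this line is uniform among the $m^{n-1}$ such lines in $B$. Bound $|v(y^{i-1})-v(y^i)|$ by the variation along the line and sum over $i$. This gives
\[
\E|v(y)-\mu(q,w)|\le\E|v(y)-v(y')|\le m^{1-n}\nu(q,w).
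\]
The cube $B(q',w)\subseteq B$ has side at least $m/2$, so it contains at least a fraction $2^{-n}$ of the cells of $B$. Hence $|\mu(q',w)-\mu(q,w)|\le2^nm^{1-n}\nu(q,w)$. Finally, $2^nm^{1-n}\le2^{1-j(n-1)}\le a_j$, since $n\ge2$.
\end{proof}

\subsection{The Estimator}

Given $\beta\in(0,1)$, set
\[
\ell=\log(2/\beta),\quad N_0=\lceil\ell/h^2\rceil,\quad\eta=h/6,\quad\theta=Kh,\quad\pi(q,w)=\min\{1,\theta\nu(q,w)\}.
\]
Algorithm~\ref{alg} draws one threshold per sample and refines a cluster when $\pi$ exceeds it. Where the descent stops, it adds a contribution to a counter shared by all cells of that cluster.

\begin{algorithm}[ht]
\caption{Multi-layer update}\label{alg}
\begin{algorithmic}[1]
\Require $v$, $u$, samples $w^{(1)},\dots,w^{(N_0)}$
\State $\Sigma(q)\gets0$ for every cluster $q$
\For{$i=1,\dots,N_0$}
\State draw $\zeta$ uniformly from $(0,1)$
\State \Call{Visit}{$X,\ \mu(X,w^{(i)}),\ w^{(i)},\ \zeta$}
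\EndFor
\State \Return $\Bh_u[v](s)=N_0^{-1}\sum_{j=0}^K\Sigma(q_j(s))-6h$ for all $s\in S$
\Procedure{Visit}{$q,Y,w,\zeta$}
\If{$q\notin Q_0$ and $\zeta<\pi(q,w)$}
\For{each child $q'$ of $q$}
\State \Call{Visit}{$q',\ Y+(\mu(q',w)-\mu(q,w))/\pi(q,w),\ w,\ \zeta$}
\EndFor
\Else
\State $\Sigma(q)\gets\Sigma(q)+Y-\eta Y^2$
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

Both the accuracy and the cost of the algorithm are governed by
\begin{equation}\label{eq:G}
G(s)=\frac1K\sum_{j=1}^K2^{-jn}\,\E\big[\nu(q_j(s),\w)\big].
\end{equation}
Up to a constant, $G(s)$ is the average difference between adjacent values of $v$ near the successors of $s$. For a sample $\w$ with threshold $\zeta$, the descent stops at exactly one of the clusters $q_j(s)$. Let $Y(s)$ be the value of $Y$ there.

\begin{proposition}\label{prop:moments}
For every $s\in S$,
\[
\E[Y(s)]=\Bl_u[v](s),\qquad|Y(s)|\le3/h,\qquad\E[Y(s)^2]\le1+3\cdot4^{n-1}G(s)/h.
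\]
\end{proposition}
\begin{proof}
Condition on $\w=w$. Let $\mu_j,\nu_j,\pi_j$ be the values at $(q_j(s),w)$, and put $\Delta_j=\mu_{j-1}-\mu_j$. Lemma~\ref{lem:nested} gives $\pi_1\le\dots\le\pi_K$, so $q_j(s)$ is refined exactly when $\zeta<\pi_j$. If $\pi_j=0$, then $\Delta_j=0$ by Lemma~\ref{lem:poincare}, and we omit such indices. Since $\mu_0=\mu_K+\sum_j\Delta_j$,
\[
Y(s)=\mu_0+\sum_j\Delta_j\xi_j,\qquad\xi_j=\frac{\mathbf 1[\zeta<\pi_j]}{\pi_j}-1.
\]
Each $\xi_j$ has mean zero, which proves the first claim.

If $\pi_j=1$, then $\xi_j=0$. Otherwise $|\xi_j|\le1/\pi_j$, and $|\Delta_j|/\pi_j\le a_j/\theta$ by Lemma~\ref{lem:poincare}. Because $a_1=1$ and $a_{j+1}\le a_j/2$, we get $|Y(s)|\le1+2/\theta\le3/h$.

For $i\le j$ we have $\E[\xi_i\xi_j]=1/\pi_j-1$ and $|\Delta_j|(1/\pi_j-1)\le a_j/\theta$. Therefore
\[
\E\big[(Y(s)-\mu_0)^2\mid w\big]\le\frac1\theta\sum_i|\Delta_i|\Big(a_i+2\sum_{j>i}a_j\Big)\le\frac3\theta\sum_ia_i^2\nu_i.
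\]
Since $2(n-1)\ge n$, we have $a_i^2\le4^{n-1}2^{-in}$. Adding $\mu_0^2\le1$, averaging over $w$ and using $\theta=Kh$ proves the last claim.
\end{proof}

\begin{theorem}[Accuracy and Cost of One Update]\label{thm:update}
Let $v$ be fixed independently of the samples.
\begin{enumerate}[(i)]
\item For each $s\in S$, with probability at least $1-\beta$,
\begin{equation}\label{eq:acc}
\Bl_u[v](s)-13h-4^nG(s)\le\Bh_u[v](s)\le\Bl_u[v](s).
\end{equation}
\item The expected cost of Algorithm~\ref{alg} is $O\big(\ell|S|+\ell K^2h^{-1}\sum_{s\in S}G(s)\big)$. The cost is always $O(N_0|S|)$, and the working memory is $O(|S|)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) This is a standard exponential moment argument. Write $Y=Y(s)$ and $Y'=Y-\eta Y^2$. Then $\Bh_u[v](s)+6h$ is the mean of $N_0$ independent copies of $Y'$. We have $\eta|Y|\le1/2$ and $\ell/(\eta N_0)\le6h$.

The inequality $e^{t-t^2}\le1+t$ for $t\ge-1/2$ gives $\E e^{\eta Y'}\le e^{\eta\E Y}$. By Markov's inequality, the sample mean exceeds $\E Y+6h$ with probability at most $e^{-\ell}=\beta/2$. This proves the upper bound.

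Next, $|Y'|\le\frac32|Y|$, and $e^{t}\le1+t+t^2$ for $|t|\le1$. Hence
\[
\E e^{-\eta Y'}\le\exp\big(-\eta\E Y+\tfrac{13}4\eta^2\E Y^2\big).
\]
So, except with probability $\beta/2$, the sample mean is at least $\E Y-\frac{13}4\eta\E Y^2-6h$. Proposition~\ref{prop:moments} gives $\frac{13}4\eta\E Y^2\le h+4^nG(s)$, which proves the lower bound.

(ii) In $O(|S|)$ operations, tabulate the prefix sums of $v$ and of its absolute differences along each axis, on $S$ and one surrounding layer of cells. As $v$ is constant outside $S$, inclusion--exclusion then gives the sum and the variation of $v$ over any cube in constant time. Each call to \textsc{Visit} thus costs one evaluation of $f$ and $O(1)$ other operations. The output is obtained by one pass down the layers.

A sample causes one call at $X$ and $2^n$ calls for each refined cluster, and never more than $2|S|$ calls in total. The expected number of refined clusters is at most
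\[
\theta\sum_{j=1}^K\sum_{q\in Q_j}\E[\nu(q,\w)]=K^2h\sum_{s\in S}G(s),
\]
because each $q\in Q_j$ contains $2^{jn}$ cells. The claim follows from $N_0\le2\ell/h^2$ and $h^{-2}\le|S|$.
\end{proof}

When $G=O(h)$, the update has error $O(h)$ and costs $O(\ell K^2)$ per cell, although it draws on $\ell/h^2$ samples.

\section{Strategy Synthesis}\label{sec:synthesis}

Set $\beta=\alpha h^2/(2H|S||U||Z|)$, so that
\[
\ell=O\big(K+\log(H|U||Z|/\alpha)\big).
\]
Split $N=HN_0$ samples into $H$ batches, and choose a parameter $\Lambda\in[1,\infty]$. We construct functions $\vl_k,\vu_k:S\times Z\to[0,1]$. For $s\in S$, write
\[
\vl_k^z(s)=\min_{x\in s}\vl_k\big(s,\delta(z,L(x))\big),\qquad\vu_k^z(s)=\max_{x\in s}\vu_k\big(s,\delta(z,L(x))\big),
\]
and set both to zero outside $S$.

If $z\in Z_F$, let $\vl_k(\cdot,z)=\vu_k(\cdot,z)=1$ for all $k$. Otherwise start from $\vl_0(\cdot,z)=\vu_0(\cdot,z)=0$, and use batch $k+1$ to compute
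\begin{align}
\underline g(s)&=\clip\max_{u\in U}\Bh_u[\vl_k^z](s),&\vl_{k+1}(s,z)&=\min_{s'\in S}\big\{\underline g(s')+\Lambda h\|s-s'\|_1\big\},\label{eq:low}\\
\overline g(s)&=\clip\max_{u\in U}\big(1-\Bh_u[1-\vu_k^z](s)\big),&\vu_{k+1}(s,z)&=\max_{s'\in S}\big\{\overline g(s')-\Lambda h\|s-s'\|_1\big\}.\label{eq:up}
\end{align}
Here $\clip$ is the projection onto $[0,1]$. The envelopes on the right prevent sampling noise from making the iterates rough. They take $O(|S|)$ operations, by a forward and a backward sweep along each axis. For $\Lambda=\infty$ we skip them and take $\vl_{k+1}(\cdot,z)=\underline g$ and $\vu_{k+1}(\cdot,z)=\overline g$.

The strategy $\sigma$ tracks the automaton state $z$. At $x$, with $k+1$ steps to go, it plays an input attaining the maximum in \eqref{eq:low} at $J(x)$. The output is $\sigma$ together with $\underline p=\vl_H^{z_0}\circ J$ and $\overline p=\vu_H^{z_0}\circ J$.

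Let $\mathcal E_k$ be the event that \eqref{eq:acc} holds at every cell in every update of the first $k$ iterations. The functions processed in an iteration are independent of its batch and its thresholds. Theorem~\ref{thm:update}, applied conditionally on the past, and a union bound give
\begin{equation}\label{eq:event}
\Pr[\mathcal E_H]\ge1-\alpha h^2.
\end{equation}

\begin{theorem}[Soundness]\label{thm:sound}
For every $P_W$, $K$ and $\Lambda$, the inequalities \eqref{eq:sound} hold on $\mathcal E_H$, and hence with confidence at least $1-\alpha$.
\end{theorem}
\begin{proof}
Let $V_{\sigma,k}$ be defined by \eqref{eq:dp} with the maximum replaced by the input that $\sigma$ chooses. We show by induction that, for all $x\in X$ and $z\in Z$,
\[
\vl_k(J(x),z)\le V_{\sigma,k}(x,z)\le V_k(x,z)\le\vu_k(J(x),z).
\]
This is clear for $k=0$ and for $z\in Z_F$. If it holds at $k$, then $\vl_k^z\circ J\le V_{\sigma,k}^z$ and $V_k^z\le\vu_k^z\circ J$ on $\R^n$. By \eqref{eq:ideal} and \eqref{eq:acc}, for every $u$,
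\[
\Bh_u[\vl_k^z](J(x))\le\E\big[V_{\sigma,k}^z(f(x,u,\w))\big],\quad 1-\Bh_u[1-\vu_k^z](J(x))\ge\E\big[V_k^z(f(x,u,\w))\big].
\]
Thus $\underline g(J(x))\le V_{\sigma,k+1}(x,z)\le V_{k+1}(x,z)\le\overline g(J(x))$. The envelopes only decrease $\underline g$ and increase $\overline g$, which completes the induction.
\end{proof}

\subsection{Uniform Error}

For a deterministic system, $p_H^*$ can jump from $0$ to $1$ inside a cell, so a small uniform error requires some condition on the transitions.

\begin{assumption}\label{ass:anti}
There is a constant $\kappa$ such that $\Pr[\dist(f(x,u,\w),\partial)\le r]\le\kappa r$ for all $x\in X$, $u\in U$ and $r>0$.
\end{assumption}

By Assumption~\ref{ass:boundary}, this holds whenever $T$ has a bounded density. It also allows singular kernels. We call $\Lambda\in[1,\infty)$ \emph{admissible} if $V_k(\cdot,z)$ is $\Lambda$-Lipschitz on $X$ for all $k\le H$ and $z\in Z$. Even then, the integrands $V_k^z$ in \eqref{eq:dp} are in general discontinuous across $\partial$.

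\begin{lemma}\label{lem:adm}
Let $\Lambda\in[1,\infty)$. Under Assumption~\ref{ass:anti}, $\Lambda$ is admissible if $\Lambda\ge\kappa\sum_{i=1}^H\lambda^i$. It is also admissible if $|T(A\mid x,u)-T(A\mid x',u)|\le\Lambda\|x-x'\|$ for all Borel sets $A$, all $x,x'\in X$ and all $u$.
\end{lemma}
\begin{proof}
Suppose all $V_k(\cdot,z)$ are $\Lambda_k$-Lipschitz, where $\Lambda_0=0$, and put $r=\lambda\|x-x'\|$. Except with probability $\kappa r$, the ball of radius $r$ around $f(x,u,\w)$ misses $\partial$. In that case the values of $V_k^z$ at $f(x,u,\w)$ and $f(x',u,\w)$ differ by at most $\Lambda_kr$. So we may take $\Lambda_{k+1}=\lambda(\Lambda_k+\kappa)$, which proves the first claim. The second follows from \eqref{eq:dp} and $0\le V_k^z\le1$.
\end{proof}

Under Assumption~\ref{ass:anti}, an admissible $\Lambda$ therefore exists for every horizon. It can be chosen independently of $H$ if $\lambda<1$ or if the kernel is Lipschitz in total variation.

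\begin{theorem}[Uniform Error]\label{thm:uniform}
Let Assumption~\ref{ass:anti} hold and let $\Lambda$ be admissible. Then $e_{\max}\le C\Lambda Hh$ on $\mathcal E_H$, and the expected total cost is $O(\Lambda H|U||Z||S|K^2\ell)$. Consequently, Problem~\ref{prob} with $e_{\max}\le\eps$ is solved with $\tilde O(\Lambda^2H^3/\eps^2)$ samples and expected cost
\[
\tilde O\Big(|U||Z|\,\Lambda H\,(\Lambda H/\eps)^n\Big).
\]
\end{theorem}
\begin{proof}
We first bound $G$ for $v=\vl_k^z$ and for $v=1-\vu_k^z$. Two adjacent non-boundary cells either both lie outside $X$, or both lie in $X$ and carry the same single label. Because of the envelopes, their values then differ by at most $\Lambda h$. For $q\in Q_j$, the cube $B(q,w)$ has side $m\le3L_f2^j$. It contains a boundary cell only if $\dist(f(c_q,u,w),\partial)\le mh$. Assumptions~\ref{ass:boundary} and~\ref{ass:anti} give
\[
\E[\nu(q,\w)]\le nm^n\Lambda h+(2n\kappa_0m^{n-1})(\kappa mh)\le C\Lambda2^{jn}h.
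\]
Thus $G\le C\Lambda h$, whatever the earlier samples were. Theorem~\ref{thm:update}(ii) gives the cost.

Now work on $\mathcal E_H$. Suppose that $\vl_k(J(x),z)\ge V_k(x,z)-e_k$ for all $x$ and $z$, as is true with $e_0=0$. Fix $z\notin Z_F$, $u\in U$ and $x\in s\in S$. Put $y=f(x,u,w)$ and $R=(2L_f+1)h$. All cells of $\Post(s,u,w)$ lie in the ball of radius $R$ around $y$. If $\dist(y,\partial)>R$, this ball is either outside $X$ or inside $X$ with a single label, and so
\[
\min_{s'\in\Post(s,u,w)}\vl_k^z(s')\ge V_k^z(y)-\Lambda R-e_k.
\]
The remaining disturbances have probability at most $\kappa R$. Take expectations, apply \eqref{eq:acc} and maximize over $u$. This gives
\[
\underline g(J(x))\ge V_{k+1}(x,z)-e_{k+1}\quad\text{for all }x\in X,\qquad e_{k+1}=e_k+C\Lambda h.
\]
The envelope adds no error. Indeed, for $s'\in S$ the point $x'=x+h(s'-s)$ lies in $s'$, and
\[
\underline g(s')+\Lambda h\|s-s'\|_1\ge V_{k+1}(x',z)+\Lambda\|x-x'\|-e_{k+1}\ge V_{k+1}(x,z)-e_{k+1}.
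\]
Hence $\vl_H(J(x),z)\ge V_H(x,z)-C\Lambda Hh$. Exchanging minima and maxima gives $\vu_H(J(x),z)\le V_H(x,z)+C\Lambda Hh$.

It remains to account for the label of the initial state, which is known exactly. In this theorem we therefore report the bounds in the sharper form
\begin{equation}\label{eq:output}
\underline p(x)=\vl_H\big(J(x),\delta(z_0,L(x))\big),\qquad\overline p(x)=\vu_H\big(J(x),\delta(z_0,L(x))\big).
\end{equation}
These agree with the cellwise bounds outside boundary cells and lie between them elsewhere. They satisfy \eqref{eq:sound} by the induction in the proof of Theorem~\ref{thm:sound}, and they differ by at most $C\Lambda Hh$. Finally, take the least $K\ge1$ with $C\Lambda Hh\le\eps$.
\end{proof}

From now on the output is understood in the form \eqref{eq:output}. Satisfaction within $H$ steps implies eventual satisfaction, so $\underline p$ is also a valid bound for the unbounded-horizon problem of \cite{source}. Write $p_\infty^\sigma$ and $p_\infty^*$ for the corresponding probabilities, with $\sigma$ extended arbitrarily after step $H$.

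\begin{corollary}\label{cor:unbounded}
Let Assumption~\ref{ass:anti} hold, and let a constant $\Lambda$ be admissible for all horizons. Suppose that $p_\infty^*-p_H^*\le2^{-\lfloor H/\tau\rfloor}$ for all $H$ and a known integer $\tau$. Then, at expected cost $\tilde O(|U||Z|\,\tau(\tau/\eps)^n)$, we obtain $p_\infty^*-\eps\le\underline p\le p_\infty^\sigma$ on $X$ with confidence $1-\alpha$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:uniform} with $H=\tau\lceil\log_2(2/\eps)\rceil$ and error $\eps/2$.
\end{proof}

The tail condition holds if, under an optimal strategy and after any history, the trajectory satisfies $\varphi$ or leaves $X$ within $\tau$ more steps with probability at least $1/2$.

\subsection{Average Error for Arbitrary Disturbances}

We now drop Assumption~\ref{ass:anti} and all regularity of the value functions.

\begin{assumption}\label{ass:volume}
There is a constant $D$ such that $\int_XT(A\mid x,u)\,dx\le D\operatorname{vol}(A)$ for all Borel sets $A\subseteq\R^n$ and all $u\in U$.
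\end{assumption}

This can be checked from $f$ alone. It holds for every $P_W$, with $D=c^{-n}$, if $\|f(x,u,w)-f(x',u,w)\|\ge c\|x-x'\|$ for some $c>0$ and all arguments. An example is an Euler step $f=x+\Delta t\,F(x,u,w)$ in which $\Delta t\,F$ is a uniform contraction in $x$.

\begin{theorem}[Average Error]\label{thm:average}
Let Assumption~\ref{ass:volume} hold and take $\Lambda=\infty$. There is a constant $C$, which may also depend on $|U|$ and $|Z|$, such that $e_{\rm avg}\le C^Hh$ on $\mathcal E_H$ and the expected total cost is at most $C^H|S|K^2\ell$. For fixed $H$, $U$ and $\varphi$, Problem~\ref{prob} with $e_{\rm avg}\le\eps$ is therefore solved with $\tilde O(\eps^{-2})$ samples and expected cost $\tilde O(\eps^{-n})$.
\end{theorem}
\begin{proof}
Consider one update, with input $u$ and function $v$, and put $|v|=h^n\TV(v;\Zn)$. For an integer $R$, let $o_R(x)$ be the expected variation of $v$ on the cube of cells within distance $R$ of $J(f(x,u,\w))$. A given adjacent pair lies in this cube only if $f(x,u,\w)$ belongs to a fixed set of volume $(2R+1)^nh^n$. Summing over pairs and using Assumption~\ref{ass:volume},
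\begin{equation}\label{eq:o}
\int_Xo_R(x)\,dx\le D(2R+1)^n|v|.
\end{equation}
If $x\in q\in Q_j$, Lemma~\ref{lem:nested} gives $\E[\nu(q,\w)]\le o_{L_f2^{j+1}}(x)$. Hence
\begin{equation}\label{eq:Gavg}
h^n\sum_{s\in S}G(s)\le D(5L_f)^n|v|.
\end{equation}
Next let $x\in s\in S$, and let $s'\in S$ be adjacent to $s$. By \eqref{eq:J}, both $B(s,w)$ and $B(s',w)$ lie within distance $3L_f$ of $J(f(x,u,w))$. So $\Bl_u[v](s)$ differs by at most $o_{3L_f}(x)$ from each of $\Bl_u[v](s')$ and $\E[v(J(f(x,u,\w)))]$. If \eqref{eq:acc} holds at all cells, then \eqref{eq:o} and \eqref{eq:Gavg} yield
\begin{equation}\label{eq:step}
h^n\TV(\Bh_u[v];S)+\int_X\big|\Bh_u[v](J(x))-\E[v(J(f(x,u,\w)))]\big|\,dx\le C(|v|+h).
\end{equation}

Now define
\[
t_k=\max_z\max\{|\vl_k^z|,|\vu_k^z|\},\qquad d_k=\max_z\,h^n\sum_{s\in S}\big|\vu_k^z(s)-\vl_k^z(s)\big|.
\]
There are at most $\kappa_0(2^K+2)^{n-1}$ boundary cells, and they contribute $O(h)$ to either quantity. On the other cells of $S$, the functions $\vl_k^z,\vu_k^z$ equal $\vl_k(\cdot,z'),\vu_k(\cdot,z')$ for some $z'$, and $z'$ is the same on adjacent non-boundary cells. In particular, $t_0,d_0\le Ch$.

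The variation of a clipped maximum over inputs is at most the sum of the individual variations. Likewise, the difference of two clipped maxima is at most the sum of the individual absolute differences. Assumption~\ref{ass:volume} also gives
\[
\int_X\E\big[|\vu_k^z-\vl_k^z|(J(f(x,u,\w)))\big]\,dx\le Dd_k,
\]
where the bars denote the pointwise absolute value. Apply \eqref{eq:step} to $\vl_k^z$ and $1-\vu_k^z$, and sum over $u$ and $z$. On $\mathcal E_{k+1}$ we obtain
\[
t_{k+1}\le C(t_k+h),\qquad d_{k+1}\le C(d_k+t_k+h).
\]
After enlarging $C$, we have $t_k,d_k\le C^{k+1}h$ on $\mathcal E_k$. The error bound follows from $e_{\rm avg}\le d_H$.

The event $\mathcal E_k$ is determined before iteration $k+1$. On it, \eqref{eq:Gavg} and Theorem~\ref{thm:update}(ii) bound the conditional expected cost of that iteration by a constant times $C^{k+1}|S|K^2\ell$. Its complement has probability at most $h^2$ by \eqref{eq:event}, and there the cost is at most $C\ell|S|/h^2$. Summing over $k$ proves the cost bound.
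\end{proof}

\begin{remark}\label{rem:time}
The finite-horizon proofs never use that $f$ is the same at every step. Theorems~\ref{thm:sound}, \ref{thm:uniform} and \ref{thm:average} and Lemma~\ref{lem:adm} hold for time-varying dynamics $f_0,\dots,f_{H-1}$ that satisfy the assumptions with common constants.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

A \emph{procedure} is a randomized algorithm that knows the regions, $\varphi$, $H$ and even $P_W$, but learns about $f$ only by evaluating it at points $(x,u,w)$. Its output has no further access to $f$. It is \emph{nonadaptive} if its random list of evaluation points does not depend on $f$. Enclosing reachable sets by Lipschitz bounds, for a prescribed list of cells and disturbances, is nonadaptive. So is multilevel sampling with prescribed sample sizes. The bounds below do not apply to methods that exploit a formula for $f$.

Let $U=\{1/8,3/8\}^n$ and $W=\{0,1\}\times[0,1)^n$, and let $\varphi$ require reaching $\{x\in X:x_1\ge1/2\}$. Let $\mathcal F$ be the class of systems that satisfy Assumption~\ref{ass:lip} with $\lambda=1/2$ and Assumption~\ref{ass:anti} with $\kappa=16(n+1)$. By Lemma~\ref{lem:adm}, $\Lambda=\kappa$ is admissible on $\mathcal F$ for every horizon. Our algorithm thus costs $\tilde O(H(H/\eps)^n)$ on this class.

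\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix $n\ge2$. Let $H\ge1$, and let $\eps$ be smaller than a constant depending on $n$. Suppose that a procedure performs one of the following tasks with probability at least $2/3$ on every system in $\mathcal F$. Then its worst-case expected number of evaluations is as stated.
\begin{enumerate}[(a)]
\item Achieving \eqref{eq:sound} with $e_{\max}\le\eps$ takes $\tilde\Omega((H/\eps)^n)$ evaluations, and $\tilde\Omega((H/\eps)^{n+1})$ if the procedure is nonadaptive.
\item The same task takes $\tilde\Omega(H(H/\eps)^n)$ evaluations if the dynamics may vary with time.
\item For $H=1$, achieving \eqref{eq:sound} with $e_{\rm avg}\le\eps$ takes $\Omega(\eps^{-n})$ evaluations, and $\Omega(\eps^{-(n+1)})$ if the procedure is nonadaptive. This remains true on the subclass satisfying Assumption~\ref{ass:volume} with $D=8$.
\item Producing distributions $\gamma_{x,u}$ within $1$-Wasserstein distance $\eps$ of $T(\cdot\mid x,u)$, for all $x\in X$ and $u\in U$, takes $\Omega(\eps^{-2n})$ evaluations.
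\end{enumerate}
\end{theorem}

A sound UMDP abstraction performs task (d) if its cells and its ambiguity diameter, in the sense of \cite{optimality}, have size at most $\eps/2$: take any element of the ambiguity set of the cell containing $x$. For a fixed horizon, building such an abstraction therefore costs, up to logarithms, at least the square of what certified synthesis costs.

The proof hides small perturbations in $f$, as is usual for such bounds \cite{chow}. Using input sequences to select a perturbed location also appears in \cite{belomestny}. We need a version of Assouad's argument.

\begin{lemma}\label{lem:bits}
Let $f$ depend on $I$ independent fair bits $b_i$ and on an independent parameter. Suppose that, given the parameter, each evaluation point \emph{touches} at most one bit, and its value depends on no other bit. Suppose that the loss of an output $o$ is at least $\sum_il_i(o,b_i)$, where $l_i\ge0$ and $\max\{l_i(o,0),l_i(o,1)\}\ge g$. If the loss is below $Ig/4$ with probability at least $2/3$, then the expected number of touched bits exceeds $I/8$.
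\end{lemma}
\begin{proof}
Otherwise, with probability at least $3/4$, at least $I/2$ bits are untouched. Given the parameter, the random seed, the evaluations and the touched bits, the untouched bits are independent and fair. With conditional probability at least $1/2$, at least half of them contribute $g$ or more each. The loss is then at least $Ig/4$ with probability at least $3/8>1/3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X_0=[1/8,3/8]^n$, let $\Pi$ be the coordinatewise projection onto $X_0$, and let $M=2^m\ge8$. Let $\mathcal Q$ consist of the $I=(M/4)^n$ open cubes of side $1/M$ that tile $X_0$. For $q\in\mathcal Q$, put $\psi_q(x)=\frac12\dist(x,\R^n\setminus q)$. For $\mathcal R\subseteq\mathcal Q$, the function $\psi=\sum_{q\in\mathcal R}\psi_q$ is $\frac12$-Lipschitz and at most $1/(4M)$.

Let $\w=(\chi,\xi)$, where $\Pr[\chi=1]=\rho$ and $\xi$ is independent and uniform on $[0,1)^n$. Choose $\xi^*\in\{(i-\frac12)/M:1\le i\le M\}$, write $t=|\xi_1-\xi^*|$, and set
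\begin{equation}\label{eq:hard}
f(x,u,w)=\begin{cases}(\Pi x+u)/2,&\chi=0,\\ \big(\tfrac12-\tfrac t4+(\psi(x)-t)_+,\ \xi_2,\dots,\xi_n\big),&\chi=1.\end{cases}
\end{equation}
This map takes values in $X$ and is $\frac12$-Lipschitz in $x$. Given $\chi=0$, the successor lies in $X_0$, at distance at least $1/8$ from $\partial$. Given $\chi=1$, it has density at most $8$, because its first coordinate decreases in $t$ at rate at least $1/4$. The points of $X$ within $r$ of $\partial$ have volume at most $(2n+2)r$, so the system belongs to $\mathcal F$. Given $\chi=1$, the successor is in the goal exactly when $t\le\frac45\psi(x)$, which has probability $\frac85\psi(x)$.

Whether $q\in\mathcal R$ affects $f$ only on the set
\[
A(q,\xi^*)=\{(x,u,w):\ x\in q,\ |\xi_1-\xi^*|<1/(2M)\}.
\]
These sets are disjoint for distinct pairs $(q,\xi^*)$.

\emph{(a)} Take $\rho=1/(m+1)$, and let $M$ be the largest power of two with $112(m+1)^2M\le H/\eps$. Then $M=\tilde\Omega(H/\eps)$. If $\mathcal R=\emptyset$, then $p_H^*=0$ on $X_0$.

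Let $\mathcal R=\{q\}$. From any state, $m$ steps with $\chi=0$ and suitable inputs lead into any chosen dyadic subcube of $X_0$ of side $1/(4M)$. Choose one that contains $c_q$, so that $\psi\ge1/(8M)$ on it. An \emph{attempt} consists of these $m$ inputs and one more step. Whatever the past, it reaches the goal with probability at least
\[
(1-\rho)^m\rho\cdot\frac1{5M}\ge\frac1{14(m+1)M}\ge\frac{8(m+1)\eps}H.
\]
From $c_q$, the first attempt needs only its last step, so at least $H/(m+1)$ attempts fit into the horizon. Hence $p_H^*(c_q)\ge1-e^{-8\eps}>\eps$.

A correct output therefore has $\underline p(c_q)=0$ when $\mathcal R=\emptyset$, and $\underline p(c_q)>0$ when $\mathcal R=\{q\}$. With the same seed, the two runs coincide until a point of $A(q,\xi^*)$ is evaluated. The run with $\mathcal R=\emptyset$ must thus evaluate such a point with probability at least $1/3$. Summing over $q$ gives $I/3$ expected evaluations. For a nonadaptive procedure the list of points has the same law for all $\xi^*$, and summing over $\xi^*$ as well gives $MI/3$.

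\emph{(b)} Keep $M$ and $\rho$, and fix $\xi^*$. If $H\le m$, the claim follows from (a). Otherwise let $f_k$ be given by \eqref{eq:hard} with $\mathcal R=\{q_k\}$, where the $q_k$ are independent and uniform in $\mathcal Q$. From $x_0=0$, at least $H/(2(m+1))$ attempts fit into the horizon, each aimed at the cube that is active in its last step. So $p_H^*(0)\ge1-e^{-4\eps}\ge2\eps$.

Extend the procedure by simulating its strategy once from $0$. This takes $H$ more evaluations and reaches the goal with probability at least $2\eps/3$. Let $n_e$ be the total number of evaluations. Call $q_k$ \emph{found} if $f_k$ is evaluated at some $x\in q_k$, and let $n_f$ be the number of indices $k$ for which this happens. A simulated step from $x_k$ enters the goal with probability at most $\mathbf 1[x_k\in q_k]/M$. Hence $\E n_f\ge2\eps M/3$.

Each of the first $I/2$ evaluations of $f_k$ finds $q_k$ for the first time with conditional probability at most $2/I$. Moreover, at most $2n_e/I$ of the maps are evaluated more than $I/2$ times. Thus $\E n_f\le4\E n_e/I$. The original procedure makes at least $\eps MI/6-H=\tilde\Omega(H(H/\eps)^n)$ evaluations in expectation.

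\emph{(c)} Take $\rho=1$, so that Assumption~\ref{ass:volume} holds with $D=8$ and $p_1^*=\frac85\psi$ on $X_0$. Choose $\mathcal R$ and $\xi^*$ independently and uniformly. Apply Lemma~\ref{lem:bits} to the bits $\mathbf 1[q\in\mathcal R]$, with loss $\sum_q\int_q|\underline p-p_1^*|$ and $g=\frac45\int\psi_q$. The loss is at most $\eps$ for a correct output. By scaling, $Ig/4=c/M$ for some $c=c(n)>0$. Let $M$ be the largest power of two with $c/M>\eps$. Then more than $I/8=\Omega(\eps^{-n})$ bits are touched in expectation. A point chosen independently of $\xi^*$ touches a bit with probability at most $1/M$, which gives the nonadaptive bound.

\emph{(d)} Take independent fair bits $b_{q,q'}$ for $q,q'\in\mathcal Q$. Put
\[
f(x,u,w)=\xi+Mb_{q,q'}\min\{\psi_q(x),\psi_{q'}(\xi)\}\,(c_{q'}-\xi)\qquad\text{if }(x,\xi)\in q\times q',
\]
and $f=\xi$ elsewhere. This map is $\frac14$-Lipschitz in $x$ and moves $\xi$ only within a cube of $\mathcal Q$, so the system belongs to $\mathcal F$. The integral of $\psi_{q'}$ against $T(\cdot\mid c_q,u)$ depends only on $b_{q,q'}$. Changing this bit from $0$ to $1$ increases the integral by
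\[
\frac M2\int_{q'}\psi_{q'}(\xi)\|c_{q'}-\xi\|\,d\xi=c'M^{-n-1},\qquad c'=c'(n)>0.
\]
Every function $\sum_{q'}\pm\psi_{q'}$ is $1$-Lipschitz. For a fixed $u$, the largest Wasserstein error is therefore at least
\[
\frac1I\sum_{q,q'}\Big|\int\psi_{q'}\,d\gamma_{c_q,u}-\int\psi_{q'}\,dT(\cdot\mid c_q,u)\Big|.
\]
Apply Lemma~\ref{lem:bits} with $I^2$ bits and $g=c'M^{-n-1}/(2I)$. The threshold $I^2g/4$ is a constant multiple of $1/M$. Choosing $M$ as in (c) gives $I^2/8=\Omega(\eps^{-2n})$ evaluations.
\end{proof}

\section{Case Studies}

We check our assumptions on models from \cite{source}. The checks are analytical, and we report no numerical experiments.

\paragraph{Unicycles}
For fixed $(u,w)$, the 3D unicycle has the form
\[
x\mapsto(x_1+a\cos x_3,\ x_2+a\sin x_3,\ x_3+a'),
\]
where $a$ and $a'$ do not depend on $x$. We treat the heading as a real coordinate in a bounded interval. The map is injective and preserves volume, so Assumption~\ref{ass:volume} holds with $D=1$. Assumption~\ref{ass:lip} holds on any known bounded set $W$, and Theorem~\ref{thm:average} then applies to every distribution on $W$. The disturbance is two-dimensional, so the kernel has no density and the convergence result of \cite{optimality} does not cover this system. The 2D unicycle acts by translations, so there $W$ need not be bounded.

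\paragraph{Room heating}
Here $f(x,u,w)=\operatorname{diag}(1+w)Ax+b+u$, and the entries of $Ax$ are bounded away from zero on the safe set. If $P_W$ has a bounded density on a known bounded set, then $T$ has a bounded density and Theorem~\ref{thm:uniform} applies. The disturbances of the four rooms need not be independent. For a fixed horizon the cost is $\tilde O(\eps^{-4})$. Processing every sample at every cell costs order $\eps^{-6}$, and gridding the disturbance costs order $\eps^{-8}$.

\section{Conclusion}

Letting each disturbance sample choose its own discretization yields sound Bellman updates that, under the conditions of Theorem~\ref{thm:uniform} with bounded $\Lambda$ or of Theorem~\ref{thm:average} with fixed $H$, cost only polylogarithmic work per cell. The resulting exponent $n$ cannot be improved when the dynamics are accessed through evaluations, and it cannot be reached by fixing the evaluations in advance.

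Our constants grow exponentially with $n$, and in Theorem~\ref{thm:average} also with $H$, so the practical gain remains to be measured. The computation is specific to the formula, and it uses fresh samples in each iteration. For time-invariant systems, a factor $H$ separates our upper and lower bounds, and we do not know which is tight.

\end{document}
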